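# Constant Inertia in Halpern–Tseng Methods and Gromov Hyperbolicity of the Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines the uniformly convex and uniformly smooth Banach spaces in which a Halpern–Tseng-type method tolerates constant inertia. The method seeks a fixed point of a Bregman relatively nonexpansive mapping that also solves a variational inequality, whose Lipschitz operator is either monotone, or pseudomonotone and weakly sequentially continuous. We prove that Polyak's extrapolation in the dual space, with some fixed positive parameter, gives strong convergence for all such problems if and only if the open unit ball is Gromov hyperbolic in its Hilbert metric. The condition holds in $L^r$, Sobolev and Schatten spaces for $1<r<\infty$, and fails in some 2-uniformly convex planes. In every space where it fails, we classify all stationary multistep inertial rules with exponentially decaying weights that satisfy a standard root condition. Such a rule converges exactly when none of its weights is negative.

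**Keywords:** inertial method; variational inequality problem; Bregman distance; Hilbert metric; Gromov hyperbolicity; Banach space

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The variational inequality problem asks for $x\in C$ such that

$$\langle Fx,y-x\rangle\ge0\qquad\text{for all }y\in C.\tag{1}$$

Its solution set is denoted by $VI(C,F)$. For monotone Lipschitz operators on a Hilbert space, the extragradient method of Korpelevich [1] needs two projections per iteration. Tseng's method [2] needs one:

$$z_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=z_n-\lambda(Fz_n-Fx_n).$$

The method of Solodov and Tseng [3] moves in the same direction, as far as a separating hyperplane. Strong convergence is usually obtained by adding a Halpern anchor [4].

Inertial methods go back to Polyak [5]. Alvarez and Attouch [6] considered the iteration

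$$x_{n+1}=(I+\lambda_nB)^{-1}\big(x_n+\theta(x_n-x_{n-1})\big),\qquad \inf\lambda_n>0,$$

for a maximal monotone operator $B$ on a Hilbert space. They proved weak convergence for every constant $\theta\in[0,1/3)$, provided that $B$ has a zero. Multistep and relaxed versions in Hilbert spaces are studied in [7,8].

In a Banach space with duality mapping $J$, the corresponding extrapolation is

$$Ju_n=Jx_{n-1}+\theta(Jx_{n-1}-Jx_{n-2}).\tag{2}$$

The published Halpern-type results known to us in this setting either alter the inertial term or restrict its size during the computation (see [9,10] and their references). Maluleka et al. [10] attributed this difficulty to the geometry of the space. They asked for an inertial Halpern–Tseng method in $p$-uniformly convex, uniformly smooth spaces that does not measure the difference of consecutive iterates. Their algorithm still uses the norm of $Jx_{n-1}-Jx_{n-2}$, in order to make the inertial term negligible compared with the anchor term. The following question therefore remains.

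**Question 1:** In which spaces can (2) be used with a constant $\theta>0$? Which inertial rules can be used in the other spaces?

We answer both parts for uniformly convex and uniformly smooth spaces, for Algorithm 1 under Assumption 1 below. We allow any rule $Ju_n=\sum_{i\ge1}h_iJx_{n-i}$ that satisfies Definition 2. We call $E$ *hyperbolic* if its open unit ball is Gromov hyperbolic in the Hilbert metric.

- Rules with nonnegative weights converge in all these spaces. In a hyperbolic space, sufficiently small negative weights are also allowed, and so is (2) with a small constant $\theta>0$ (Theorem 1).
- In each non-hyperbolic space, every rule with a negative weight diverges for some continuous Bregman strongly nonexpansive mapping (Theorem 2).
- In each non-hyperbolic space and for every $\theta\in(0,1)$, rule (2) already fails for a skew linear operator of rank two, with step sizes taken from a finite set (Theorem 3).

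Thus hyperbolicity is exactly the condition under which one can go beyond mean value iterations in the sense of Mann [11] (Theorem 4).

Several ingredients have earlier sources. Combettes and Glaudin [7] treated mean value and inertial iterations together, in Hilbert spaces, as affine combinations of past iterates. Benoist [12] characterized the finite-dimensional hyperbolic Hilbert geometries by quasisymmetry of the boundary, and Proposition 1 is a dimension-free counterpart for unit balls. Quasi-symmetric Bregman distances occur in Monge–Ampère theory [13] and, through the symmetry coefficient, in optimization [14]. To our knowledge, the equivalence of these geometric conditions with the convergence of inertial methods is new.

## 2. Preliminaries

From now on, $E$ is uniformly convex and uniformly smooth, $1<p<\infty$, and $1/p+1/q=1$. The exponent $p$ need not be related to the modulus of convexity. Put $f=\frac1p\|\cdot\|^p$ on $E$ and $f^*=\frac1q\|\cdot\|^q$ on $E^*$. Then $J=\nabla f$ is a bijection with inverse $j=\nabla f^*$. The normalized duality mapping is denoted by $J_2$. The Bregman distances of $f$ and $f^*$ are

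$$\Delta(x,y)=f(x)-f(y)-\langle Jy,x-y\rangle,\qquad \Delta^*(\xi,\eta)=f^*(\xi)-f^*(\eta)-\langle\xi-\eta,j\eta\rangle .$$

They satisfy $\Delta^*(Jy,Jx)=\Delta(x,y)$. For $V=\Delta^*(\cdot,\zeta)$, we have the three-point identity

$$V(\xi)=V(\eta)+\langle\xi-\eta,j\eta-j\zeta\rangle+\Delta^*(\xi,\eta).\tag{3}$$

Let $\bar\xi=\sum c_i\xi_i$, where $\{\xi_i\}$ is bounded and the real numbers $c_i$ are absolutely summable with sum $1$. Then (3) gives

$$\sum c_iV(\xi_i)=V(\bar\xi)+\sum c_i\Delta^*(\xi_i,\bar\xi).\tag{4}$$

The analogous identities hold for $\Delta$.

A mapping $T:E\to E$ with $\operatorname{Fix}(T)\neq\emptyset$ is *Bregman relatively nonexpansive* if

- $\Delta(x,Tu)\le\Delta(x,u)$ for all $x\in\operatorname{Fix}(T)$ and $u\in E$, and
- $u_n\rightharpoonup x$ and $u_n-Tu_n\to0$ imply $x\in\operatorname{Fix}(T)$.

Its fixed-point set is then closed and convex. Such a mapping is *Bregman strongly nonexpansive* if, for bounded $\{u_n\}$ and $x\in\operatorname{Fix}(T)$, the relation $\Delta(x,u_n)-\Delta(x,Tu_n)\to0$ implies $\Delta(Tu_n,u_n)\to0$.

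**Lemma 1** (see [15–17])**.**

*(a) The mappings $J$ and $j$ are uniformly continuous on bounded sets. For bounded sequences, $\Delta(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$.*

*(b) If $Q$ is nonempty, closed and convex, then $\Delta(\cdot,u)$ has a unique minimizer $w=\Pi_Qu$ on $Q$. It is characterized by $w\in Q$ and $\langle Ju-Jw,x-w\rangle\le0$ for all $x\in Q$.*

*(c) Let $F$ be continuous and pseudomonotone, that is, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. Then $VI(C,F)=\{x\in C:\langle Fy,y-x\rangle\ge0\text{ for all }y\in C\}$.*

The next lemma is a variant of one by Saejung and Yotkaew [18].

**Lemma 2.** *Let $W_n,G_n\ge0$, let $\{\beta_n\}$ be bounded above, and let $0<\alpha_n\to0$ with $\sum\alpha_n=\infty$. Suppose that $W_{n+1}\le W_n-G_n+\alpha_n\beta_n$ for large $n$. Suppose also that, for some $\gamma>0$, we have $\limsup(\beta_n+\gamma W_n)\le0$ along every subsequence on which $G_n\to0$. Then $W_n\to0$.*

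**Proof.** Fix $\varepsilon>0$. For large $n$, the inequality $W_n\ge\varepsilon$ implies $W_{n+1}\le W_n-\alpha_n\gamma\varepsilon/2$. Otherwise, some subsequence satisfies $W_n\ge\varepsilon$ and $0\le G_n<\alpha_n(\beta_n+\gamma\varepsilon/2)$. Along it, $G_n\to0$ and $\beta_n+\gamma W_n>\gamma\varepsilon/2$, a contradiction. Since $\sum\alpha_n=\infty$, it follows that $W_n<\varepsilon$ infinitely often. Since $\alpha_n\beta_n\le\varepsilon$ eventually, we obtain $W_n\le2\varepsilon$ for all large $n$. □

For $x,y$ in the open unit ball, set

$$M(x,y)=\sup_{\|\xi\|=1}\frac{1-\langle\xi,x\rangle}{1-\langle\xi,y\rangle},\qquad d_H(x,y)=\tfrac12\log\big(M(x,y)M(y,x)\big).$$

This is the *Hilbert metric*: half the logarithm of the cross-ratio of $x$, $y$ and the endpoints of the chord through them. Write $(x|y)=\frac12\big(d_H(0,x)+d_H(0,y)-d_H(x,y)\big)$.

**Definition 1.** The space $E$ is *hyperbolic* if $d_H$ is Gromov hyperbolic. This means that, for some $\delta\ge0$, we have $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$ throughout the open unit ball.

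A *tangent pair* $(e,k)$ consists of a unit vector $e$ and a vector $k$ with $\langle Je,k\rangle=0$. For such a pair, put $\psi(t)=\|e+tk\|$ and $e_t=(e+tk)/\psi(t)$. The function $\psi$ is convex, with $\psi(0)=1$ and $\psi'(0)=0$. Moreover,

$$\langle Je_t,k\rangle=\psi'(t),\qquad \langle Je_t,e\rangle=\psi(t)-t\psi'(t),\qquad \Delta(e_s,e_t)=\frac{\psi(s)-\psi(t)-(s-t)\psi'(t)}{\psi(s)}.\tag{5}$$

**Proposition 1.** *The following statements are equivalent.*

*(i) $E$ is hyperbolic.*

*(ii) There is $K\ge1$ such that $\Delta(x,y)\le K\Delta(y,x)$ for all $x,y\in E$.*

*(iii) There is $\varepsilon\in(0,1)$ such that $\psi'(1)\ge\varepsilon\psi'(1+\varepsilon)$ for every tangent pair with $\|k\|\le\varepsilon$.*

*They hold for $E$ if and only if they hold for $E^*$. They imply, with $K_1=K(1+2K)$, that*

$$\Delta(x,z)\le K_1\big(\Delta(x,y)+\Delta(y,z)\big),\tag{6}$$

*and the same inequality holds for $\Delta^*$.*

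**Proof.** Condition (ii) is self-dual because $\Delta^*(Jy,Jx)=\Delta(x,y)$. To deduce (6) from it, put $m=(x+z)/2$ and $\Gamma=\Delta(x,m)+\Delta(z,m)$. By (4),

$$\Gamma=\Delta(x,y)+\Delta(z,y)-2\Delta(m,y)\qquad\text{for every }y.$$

The choice $y=z$ gives $\Delta(x,z)=\Gamma+2\Delta(m,z)\le(1+2K)\Gamma$. A general $y$ gives $\Gamma\le\Delta(x,y)+K\Delta(y,z)$. This proves (6).

Put $N(x,y)=(1-\|y\|)M(x,y)$. Then

$$\exp(-4(x|y))=\frac{N(x,y)N(y,x)}{(1+\|x\|)(1+\|y\|)}.$$

Hence (i) says that $\Theta(x,y)=N(x,y)N(y,x)$ satisfies, for some constant $K_2$,

$$\Theta(x,z)\le K_2\max\{\Theta(x,y),\Theta(y,z)\}.\tag{7}$$

For unit vectors $x,y$, we have $\Delta(x,y)=1-\langle Jy,x\rangle\in[0,2]$. Therefore, for $s,t\in(0,1]$,

$$N\big((1-s)x,(1-t)y\big)=\sup_{\|z\|=1}\frac{t\,[s+(1-s)\Delta(x,z)]}{t+(1-t)\Delta(y,z)}.\tag{8}$$

*(ii) implies (i).* We compare $d_H$ with a hyperbolic cone, as in [19]. Note that $t+(1-t)\sigma\ge(t+\sigma)/3$ for $\sigma\in[0,2]$. By (6), the quantity (8) is therefore at most $3K_1(s+t+\Delta(x,y))$. It is at least $(s+\Delta(x,y))/3$, by the choice $z=y$, and at least $t$, because $M\ge1$. Thus $\Theta((1-s)x,(1-t)y)$ is comparable to $(s+t+\Delta(x,y))^2$, and (7) follows from (6).

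*(i) implies (iii).* As $s=t\to0$, the quantity (8) tends to $\Delta(x,y)$. Indeed, the points $z$ with $\Delta(y,z)\ge\sqrt t$ contribute $O(\sqrt t)$. For the other points, $Jz\to Jy$ uniformly, and $z=y$ gives the matching lower bound. Hence (7) also holds on the unit sphere for $\Theta_0(x,y)=\Delta(x,y)\Delta(y,x)$.

Suppose that a tangent pair violates (iii) for some $\varepsilon\le1/4$. Put $t=1+\varepsilon$, $G=\psi'(t)>0$ and $\varphi=\psi(t)-1$. Convexity gives $0<\varphi\le\psi'(1)+\varepsilon G\le2\varepsilon G$. By (5),

$$\Theta_0(e_0,e_t)\ge G\varphi/4,\qquad \Theta_0(e_0,e_1)\le\varepsilon G\varphi,\qquad \Theta_0(e_1,e_t)\le\varepsilon G\varphi.$$

Thus $\varepsilon\ge1/(4K_2)$, so (iii) holds for all sufficiently small $\varepsilon$.

*(iii) implies (ii).* Let $\|k\|\le\varepsilon$. Applying (iii) to finitely many multiples $sk$ with $s\le1$, we obtain

$$\psi'(1)\le K_3\psi'(1/2)\le2K_3(\psi(1)-1),$$

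where $K_3$ depends only on $\varepsilon$. By (5), $\Delta(e,e_1)\le4K_3\Delta(e_1,e)$. Every unit vector $x$ close to $e$ equals $e_1$ for the small tangent vector $k=x/\langle Je,x\rangle-e$. For the remaining unit vectors, $\Delta(x,e)$ is uniformly bounded below by Lemma 1(a). This proves (ii) on the sphere.

For unit vectors $x,y$ and $s,t\ge0$,

$$\Delta(sx,ty)=\Big(\frac{s^p}p+\frac{t^p}q-st^{p-1}\Big)+st^{p-1}\Delta(x,y).$$

The bracket is comparable to $(s+t)^{p-2}(s-t)^2$, with constants depending only on $p$. Considering separately the cases $s/t\in[1/2,2]$ and $s/t\notin[1/2,2]$, we find that $\Delta(sx,ty)$ is comparable to $(s+t)^{p-2}(s-t)^2+(s+t)^p\Delta(x,y)$. This gives (ii). □

## 3. Main Results

**Assumption 1.**

(A1) $C\subset E$ is nonempty, closed and convex.

(A2) $F:E\to E^*$ is $L$-Lipschitz and pseudomonotone. It is either monotone or weakly sequentially continuous on $C$.

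(A3) $T$ is Bregman relatively nonexpansive, and $\Psi=VI(C,F)\cap\operatorname{Fix}(T)\ne\emptyset$.

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(A5) The step sizes in Algorithm 1 satisfy $\inf\lambda_n>0$. For some $\nu<1$ and all large $n$, they also satisfy $\lambda_n\|Fu_n-Fz_n\|\le\nu\|u_n-z_n\|$.

**Definition 2.** A *rule* is a real sequence $h=(h_i)_{i\ge1}$ such that $h_1\ne0$, $\sum h_i=1$, $h_i=O(r^i)$ for some $r\in(0,1)$, and

$$H(z):=\sum_{i\ge1}H_iz^{i-1}=\frac{1-\sum_ih_iz^i}{1-z}\ne0\quad\text{for }|z|\le1,\qquad\text{where } H_i=\sum_{l\ge i}h_l.\tag{9}$$

The rule is *averaging* if all $h_i\ge0$.

The root condition (9) ensures that the iteration comes to rest when only the extrapolation acts. Polyak's rule (2) is $h=(1+\theta,-\theta,0,\dots)$, for which $H(z)=1-\theta z$.

---

**Algorithm 1.** Halpern–Tseng-type method with a fixed inertial rule.

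**Initialization:** Choose a rule $h$, an anchor $a\in E$, and a bounded history $\{x_n\}_{n<0}$, for example a constant one.

**Iterative steps:** For $n\ge0$, proceed as follows.

**Step 1.** Compute $u_n=j\big(\sum_{i\ge1}h_iJx_{n-i}\big)$.

**Step 2.** Compute

$$z_n=\arg\min_{z\in C}\Big\{\lambda_n\langle Fu_n,z\rangle+\tfrac12\|z-u_n\|^2\Big\},\qquad d_n=J_2(u_n-z_n)-\lambda_n(Fu_n-Fz_n),$$

and $w_n=\Pi_{Q_n}u_n$, where

$$Q_n=\{x\in E:\langle d_n,x-z_n\rangle\le0,\ \ \Delta(x,Tu_n)\le\Delta(x,u_n)\}.$$

**Step 3.** Compute $x_n=j\big(\alpha_nJa+(1-\alpha_n)Jw_n\big)$.

---

We write $\eta_n=Ju_n$, $\omega_n=Jw_n$ and $\tau_n=Jx_n$. A rule is *convergent in $E$* if $x_n\to\Pi_\Psi a$ for all data satisfying Assumption 1, all anchors and all bounded histories.

**Remark 1.** Both inequalities defining $Q_n$ are affine in $x$. In a Hilbert space, $u_n-d_n$ is Tseng's point, and the projection in Step 2 follows [3]. This form of the step avoids any need for 2-uniform convexity. Unlike [10], we minimize over $C$ itself.

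**Remark 2.** Condition (A5) holds if the $\lambda_n$ lie in a compact subset of $(0,1/L)$. It also holds for the self-adaptive choice $\lambda_{n+1}=\min\{\lambda_n,\nu_0\|u_n-z_n\|/\|Fu_n-Fz_n\|\}$ with $\nu_0\in(0,1)$, where a quotient with zero denominator is read as $+\infty$. Indeed, this sequence decreases to a positive limit.

**Remark 3.** For $0\le\theta<1$ and $0<\rho\le1$, the *relaxed Polyak rule* is

$$\eta_n=\xi_n+\theta(\xi_n-\xi_{n-1}),\qquad \xi_{n+1}=(1-\rho)\eta_n+\rho\tau_n.\tag{10}$$

A constant history corresponds to $\xi_{-1}=\xi_0$, and $\rho=1$ gives (2). Let $t_1,t_2$ be the roots of

$$\pi(t)=t^2-(1-\rho)(1+\theta)t+(1-\rho)\theta.$$

They lie in the open unit disc, and they are nonnegative when they are real. For $\rho<1$, generating functions give

$$h_i=\frac{\rho}{1-\rho}\sum_{l=0}^it_1^lt_2^{i-l},\qquad H(z)=\frac{1-\theta z}{(1-t_1z)(1-t_2z)}.$$

Hence (10) is a rule. It is averaging exactly when the roots are real, that is, when $\rho\le\big(\frac{1-\theta}{1+\theta}\big)^2$. This inequality also decides the case $\rho=1$. The same threshold separates real from complex eigenvalues in the scalar Example 10 of [8].

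### 3.1. Convergence

**Lemma 3.** *Under Assumption 1, the following hold.*

*(a) $\Psi\subset Q_n$. Consequently, $\langle\eta_n-\omega_n,x-w_n\rangle\le0$ for all $x\in\Psi$.*

*(b) If $\{u_n\}$ is bounded and $u_n-w_n\to0$ along a subsequence, then all weak cluster points of that subsequence of $\{u_n\}$ lie in $\Psi$.*

**Proof.** The optimality condition for $z_n$ reads

$$\langle d_n,y-z_n\rangle\le\lambda_n\langle Fz_n,y-z_n\rangle\qquad(y\in C).\tag{11}$$

For $y\in VI(C,F)$, the right side is nonpositive by Lemma 1(c). Together with (A3) and Lemma 1(b), this proves (a).

For (b), pass to a subsequence with $u_n\rightharpoonup z$. By (A5) and $w_n\in Q_n$,

$$(1-\nu)\|u_n-z_n\|^2\le\langle d_n,u_n-z_n\rangle\le\langle d_n,u_n-w_n\rangle\le2\|u_n-z_n\|\|u_n-w_n\|.$$

Hence $u_n-z_n\to0$, $d_n\to0$ and $z\in C$. Also $\Delta(w_n,Tu_n)\le\Delta(w_n,u_n)\to0$. Thus $u_n-Tu_n\to0$ and $z\in\operatorname{Fix}(T)$.

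By (11), $\liminf\langle Fz_n,y-z_n\rangle\ge0$ for $y\in C$. If $F$ is monotone, then $\langle Fy,y-z\rangle\ge0$, and Lemma 1(c) applies. Suppose instead that $Fz_n\rightharpoonup Fz$. The case $Fz=0$ is trivial, so choose $v$ with $\langle Fz,v\rangle>0$. For $t>0$ and large $n$, we have $\langle Fz_n,y+tv-z_n\rangle>0$. Pseudomonotonicity gives $\langle F(y+tv),y+tv-z_n\rangle\ge0$. Letting $n\to\infty$ and then $t\to0$, we again obtain $\langle Fy,y-z\rangle\ge0$. □

**Theorem 1.**

*(a) Every averaging rule is convergent in $E$.*

*(b) Let $E$ be hyperbolic and $r\in(0,1)$. There is $\varepsilon>0$, depending only on $r$ and the constant $K$ of Proposition 1, such that every rule with*

$$h_i=O(r^i),\qquad h_1>0,\qquad h_i\ge-\varepsilon\min\{h_1,\tfrac12\}\,r^i\quad(i\ge2)$$

*is convergent in $E$.*

**Proof.** Let $\bar x=\Pi_\Psi a$, $V=\Delta^*(\cdot,J\bar x)$, $c=\min\{h_1,1/2\}$ and $t=\sqrt r$. Put $\eta_n=\omega_n=\tau_n$ for $n<0$, and define

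$$D_n=\Delta^*(\tau_{n-1},\eta_n)+\Delta^*(\eta_n,\omega_n)+\Delta^*(\omega_n,\tau_n),\qquad R_n=\sum_{i\ge0}t^iD_{n-i},$$

$$\Phi_n=\sum_{i\ge1}H_iV(\tau_{n-i}),\qquad W_n=\Phi_n+ctR_{n-1}.$$

*Energy inequality.* Lemma 3(a) and (3) give $V(\omega_n)\le V(\eta_n)-\Delta^*(\eta_n,\omega_n)$. Hence, by (4),

$$V(\tau_n)\le(1-\alpha_n)\big[V(\eta_n)-\Delta^*(\eta_n,\omega_n)-\Delta^*(\omega_n,\tau_n)\big]+\alpha_nb_n,\tag{12}$$

where, by (3),

$$b_n:=V(Ja)-\Delta^*(Ja,\tau_n)=\langle Ja-J\bar x,x_n-\bar x\rangle-\Delta^*(J\bar x,\tau_n).\tag{13}$$

Since $H_1=1$ and $H_i-H_{i+1}=h_i$, identity (4) also gives

$$\Phi_{n+1}-\Phi_n=V(\tau_n)-V(\eta_n)-\sum_ih_i\Delta^*(\tau_{n-i},\eta_n).$$

Write $h_i^\pm=\max\{\pm h_i,0\}$. Using $R_n=D_n+tR_{n-1}$, we obtain, once $\alpha_n\le1/2$,

$$W_{n+1}\le W_n-c(1-t)R_n+\sum_ih_i^-\Delta^*(\tau_{n-i},\eta_n)+\alpha_n\big(b_n-V(\eta_n)\big).\tag{14}$$

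We claim that, in both cases, the iterates are bounded and that, for large $n$,

$$W_{n+1}\ge\tfrac12V(\tau_n),\qquad W_{n+1}\le W_n-\tfrac12c(1-t)R_n+\alpha_n\big(b_n-V(\eta_n)\big).\tag{15}$$

*Case (a).* Here $h_i^-=0$ and $H_i\ge0$, so (15) is immediate. Convexity of $V$ and (12) give $V(\tau_n)\le\max\{V(Ja),\sup_{m<n}V(\tau_m)\}$. Thus $\{\tau_n\}$ is bounded, and so are $\{\eta_n\}$ and $\{\omega_n\}$.

*Case (b).* Apply (6) to a chain of $m$ links by repeated bisection. The distance between its ends is at most $(2m)^{\log_2K_1}$ times the sum of the distances along its links. The chain

$$\tau_{n-i},\ \eta_{n-i+1},\ \omega_{n-i+1},\ \tau_{n-i+1},\ \dots,\ \eta_n,\ \omega_n,\ \tau_n$$

has $3i$ links, and their sum is at most $t^{-i}R_n$. Therefore

$$\sum_ir^i\big[\Delta^*(\tau_{n-i},\eta_n)+\Delta^*(\tau_{n-i},\tau_n)\big]\le C_0R_n,\qquad C_0=2\sum_it^i(6i)^{\log_2K_1}.\tag{16}$$

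If $\varepsilon C_0\le(1-t)/2$, then (14) gives the second inequality in (15).

Next, $H_{i+1}\ge-\varepsilon cr^i/(1-r)$, and $V(\tau_{n-i})\le K_1\big(\Delta^*(\tau_{n-i},\tau_n)+V(\tau_n)\big)$ by (6). Hence

$$W_{n+1}\ge V(\tau_n)+ctR_n-\frac{\varepsilon cK_1}{1-r}\Big(C_0R_n+\frac{V(\tau_n)}{1-r}\Big).$$

This gives the first inequality in (15) when $\varepsilon$ is small in terms of $K$ and $r$.

Similarly, $H_i=O(r^i)$, (6) and (16) give $W_n\le C_1(R_n+V(\eta_n))$ for some $C_1\ge1$. Once $\alpha_n\le c(1-t)/2$, it follows from (15) that

$$W_{n+1}\le(1-\alpha_n/C_1)W_n+\alpha_nV(Ja).$$

Thus $\{W_n\}$ is bounded above, and the iterates are bounded. The claim is proved.

*Conclusion.* Consider a subsequence on which $R_n\to0$. Along it, $D_{n-i}\to0$ for each fixed $i\ge0$. Lemma 1(a) gives $u_n-w_n\to0$ and $\tau_{n-i}-\eta_n\to0$ for each such $i$. By dominated convergence, $W_n=H(1)V(\eta_n)+o(1)$. Here $H(1)>0$, because $H(0)=1$ and $H$ has no zero in $[0,1]$.

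Along the same subsequence, (13), Lemma 3(b) and Lemma 1(b) give $\limsup b_n\le0$. Lemma 2 therefore applies with $\beta_n=b_n-V(\eta_n)$ and $\gamma=1/H(1)$. Hence $W_n\to0$, and (15) gives $x_n\to\bar x$. □

### 3.2. Divergence of Rules with a Negative Weight

In this subsection and the next, $E$ is not hyperbolic. By Proposition 1, for every small $\varepsilon>0$ there is a tangent pair $(e,k)$ in $E^*$ with

$$0<\|k\|\le\varepsilon,\qquad \psi'(1)<\varepsilon\psi'(1+\varepsilon).$$

Let $Y=\operatorname{span}\{e,k\}$, and write $\xi=s(\xi)e+y(\xi)k$ for $\xi\in Y$. Then $s(\xi)=\langle\xi,je\rangle\le\|\xi\|$. Put

$$g(t)=\frac{\psi'(t)}{\psi(t)-t\psi'(t)}.$$

For $t\ge0$, the denominator lies in $[1-t\varepsilon,1]$. Thus $g(0)=0$ and, for each fixed $t>1$,

$$0<g(t)\to0\quad\text{and}\quad 0\le g(1)/g(t)\to0\qquad\text{as }\varepsilon\to0.\tag{17}$$

By (5), the vector $k-g(t)e$ annihilates $je_t$. The linear projection of $Y$ onto the line $\mathbb Re_t$ along this vector is

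$$P_t\xi=\frac{s(\xi)+g(t)y(\xi)}{1+tg(t)}\,(e+tk)=\langle\xi,je_t\rangle e_t.\tag{18}$$

By Lemma 1(b), $jP_t\xi$ is the Bregman projection of $j\xi$ onto the hyperplane $\{x:\langle k-g(t)e,x\rangle=0\}$. In particular,

$$\|P_t\xi\|\le\|\xi\|,\qquad \langle\xi-P_t\xi,jP_t\xi\rangle=0.\tag{19}$$

The next lemma shows that periodic Bregman projections onto three hyperplanes already cause divergence. By (17), movement between $e$ and $e+k$ costs almost nothing. A negative weight carries the extrapolated point beyond $e+k$, where one projection gains more than was lost.

**Lemma 4.** *Let $h$ be a rule with a negative weight. There exist a pair $(e,k)$ as above, a periodic sequence $\{t_n\}$ with three values, and constants $\delta_*\in(0,1)$, $c>0$ and $\Lambda>1$ with the following property. If $\tau_n=e$ for $n<0$ and*

$$\eta_n=\sum_ih_i\tau_{n-i},\qquad \tau_n=(1-\delta_n)P_{t_n}\eta_n,\qquad 0\le\delta_n\le\delta_*\qquad(n\ge0),$$

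*then $\min\{\|\eta_n\|,\|\tau_n\|\}\ge c\Lambda^n$ for all $n\geq0$.*

**Proof.** Give the histories $X=(\tau_{n-i})_{i\ge1}$ in $Y$ the norm $\sum_ir^i\big(|s(\tau_{n-i})|+|y(\tau_{n-i})|\big)$. Each iteration is a bounded linear operator on histories, and it depends continuously on $\delta_n$. Let $\mathbf e$ be the constant history $e$, and put $I(X)=\sum_iH_is(\tau_{n-i})$. One iteration changes $I$ by $s(\tau_n)-s(\eta_n)$. We take $\delta_n=0$ until the last step of the proof.

*Settling.* Let $U$ be the iteration with $t_n=0$. We claim that $U^m$ converges in operator norm to the map $X\mapsto I(X)\mathbf e/H(1)$.

The operator $U$ preserves $I$ and fixes $\mathbf e$, so we may assume $I(X)=0$. The new $y$-coordinates are zero. The new $s$-coordinates $s_0,s_1,\dots$ satisfy

$$\sum_{i=0}^nH_{i+1}s_{n-i}=-\sum_{i\ge1}H_{n+1+i}s_{-i}=O(r^n)\|X\|.$$

By (9), the Taylor coefficients of $1/H$ decay exponentially. Hence $s_n$ decays exponentially, uniformly for $\|X\|\le1$, and the claim follows. Note that $U$ acts separately on the two coordinates, in a way that does not depend on $(e,k)$.

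*Gaining.* Since $\sum h_i^+>1$, there are $m$ and $\beta>0$ with $\sum_{i\le m}h_i^+=1+2\beta$. Start from $\mathbf e$. For $0\le n<m$, take $t_n=1$ if $h_{m-n}>0$, and $t_n=0$ otherwise. Then take $t_m=1+\beta$. Let $Z$ be the product of these $m+1$ iterations.

Let $\varepsilon\to0$. In the coordinates $(s,y)$, (17) and (18) give $\tau_n\to(1,t_n)$ for $0\le n\le m$, and $\eta_m\to(1,1+2\beta)$. Also

$$s(\tau_n)-s(\eta_n)=\frac{g(t_n)\big(y(\eta_n)-t_ns(\eta_n)\big)}{1+t_ng(t_n)}.$$

Summing over $n$ and using (17), we obtain

$$I(Z\mathbf e)-I(\mathbf e)=(\beta+o(1))\,g(1+\beta)+O(g(1))>0$$

for small $\varepsilon$. Thus the functional $\ell(X)=I(ZX)/H(1)$ satisfies $\ell(\mathbf e)>1$.

The powers of $U$ are bounded. We can therefore fix $\varepsilon$ so small that, in addition, all $s(\eta_n)$ and $s(\tau_n)$ are at least $3/4$ when $Z$ is followed by any number of settling steps.

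*Repeating.* Choose a closed ball $\mathcal B$ of radius $\delta>0$ about $\mathbf e$ on which $\ell\ge\Lambda_0>1$ and the preceding coordinates remain at least $2/3$. Choose $m'\ge1$ with

$$\|U^{m'}ZX-\ell(X)\mathbf e\|\le\delta/2\qquad(X\in\mathcal B).$$

Repeat the cycle $U^{m'}Z$ periodically. If $\delta_*$ is small enough, any cycle with $0\le\delta_n\le\delta_*$ takes $X\in\mathcal B$ to within $\delta$ of $\ell(X)\mathbf e$, and hence into $\ell(X)\mathcal B$. It also keeps all $s(\eta_n)$ and $s(\tau_n)$ at least $1/2$. By linearity, these coordinates are at least $\Lambda_0^l/2$ after $l$ complete cycles. Since $s(\xi)\le\|\xi\|$, the lemma follows. □

**Theorem 2.** *Suppose that $E$ is not hyperbolic and that the rule $h$ has a negative weight. Take $C=E$, $F=0$ and $a=0$. There is $\alpha_*>0$ such that, for every sequence $\{\alpha_n\}\subset[0,\alpha_*]$, Algorithm 1 gives $\|x_n\|\to\infty$ for some constant history and some continuous Bregman strongly nonexpansive mapping $T$ with $\operatorname{Fix}(T)=\{0\}$.*

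**Proof.** Use Lemma 4 and put $\alpha_*=\delta_*/2$. We first construct the orbit. Set

$$\omega_n=(1-\varepsilon_n)P_{t_n}\eta_n,\qquad \tau_n=(1-\alpha_n)\omega_n,\qquad \varepsilon_n\in(0,\delta_*/2).$$

Since $h_1\ne0$ and $P_{t_n}\eta_n\ne0$, we can choose $\varepsilon_n$ so that $\eta_{n+1}\notin\{\eta_0,\dots,\eta_n\}$. The points $u_n=j\eta_n$ are then distinct and nonzero, and both $\|u_n\|$ and $\|\tau_n\|$ tend to infinity. Put $w_n=j\omega_n$. By (19), $\langle\eta_n-\omega_n,w_n\rangle>0$.

The function $\chi(\mu)=f^*(\eta_n+\mu(\omega_n-\eta_n))$ is strictly convex and superlinear, and $\chi'(1)<0$. Hence some $\mu_n>1$ satisfies $\chi(\mu_n)-\chi(0)=\mu_n\chi'(1)$. For $v_n=j(\eta_n+\mu_n(\omega_n-\eta_n))$, we obtain $\|v_n\|<\|u_n\|$ and

$$\Delta(x,v_n)-\Delta(x,u_n)=\mu_n\langle\eta_n-\omega_n,x-w_n\rangle\qquad(x\in E).\tag{20}$$

Choose disjoint closed balls $B_n$ about $u_n$, of radius at most $1$, with $\inf_{x\in B_n}\|x\|>\|v_n\|$. Choose continuous functions $\phi_n:E\to[0,1]$ supported in $B_n$, with $\phi_n(u_n)=1$. Define

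$$Tx=\sum_n\phi_n(x)v_n.$$

A bounded set meets only finitely many of the balls, so $T$ is continuous. On each ball, $\|x\|-\|Tx\|$ is bounded below by a positive constant, and $T=0$ outside the balls. Thus $\|Tx\|\le\|x\|$ everywhere, and a bounded sequence with $\|y_n\|-\|Ty_n\|\to0$ must tend to $0$. Since $\Delta(0,x)=\|x\|^p/q$, the mapping $T$ is Bregman strongly nonexpansive, with $\operatorname{Fix}(T)=\{0\}$.

For $F=0$ and $C=E$, we have $d_n=0$. By (20) and Lemma 1(b), $\Pi_{Q_n}u_n=w_n$. Hence Algorithm 1 produces the orbit that we constructed. □

### 3.3. Divergence for a Linear Monotone Operator

For Polyak's rule, no fixed-point constraint is needed to produce divergence. Let $(v_0,k_0)$ be a tangent pair in $E^*$ with $k_0\neq0$, and let $Y$ be its span. Define

$$Ax=\langle k_0,x\rangle v_0-\langle v_0,x\rangle k_0,\qquad L=\|A\|.$$

This operator has rank two, and it is skew: $\langle Ax,x\rangle=0$. For a unit vector $v\in Y$, put $v^\perp=-Ajv$. Then $\langle v^\perp,jv\rangle=0$, $v_0^\perp=k_0$, and $\det(v,v^\perp)=1$ in the basis $(v_0,k_0)$.

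Take $F=A$, $C=E$ and $T=I$. Write $S_\lambda\eta=\omega$ for the result of Step 2 in the dual variables.

**Lemma 5.** *The map $(\lambda,\eta)\mapsto S_\lambda\eta$ is continuous from $[0,\frac1{2L}]\times Y$ to $Y$. It is positively homogeneous in $\eta$, and $S_0$ is the identity. There is $\delta_0>0$, independent of the pair $(v_0,k_0)$, with the following property. If $v\in Y$ is a unit vector, $t\ge0$ and $\|tv^\perp\|\le\delta_0$, then $S_\lambda(v-tv^\perp)=v$ for some $\lambda\in[0,\frac1{2L}]$.*

**Proof.** If $u$ is a unit vector with $Ju\in Y$, a computation in coordinates gives $Ax=\langle Ju,x\rangle Au-\langle Au,x\rangle Ju$. Hence

$$\|Au\|\ge L/2.\tag{21}$$

Let $\eta\in Y\setminus\{0\}$, $u=j\eta$ and $0<\lambda\le\frac1{2L}$. Step 2 gives $z=u-\lambda J_2^{-1}Au$ and $Q=\{x:\langle Az,x\rangle\le0\}$. We have $\langle\eta,z\rangle>0$ and $\langle Az,u\rangle=\lambda\|Au\|^2>0$.

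Let $v$ be the unit vector of $Y$ that maximizes $\langle\cdot,z\rangle$. As a functional on $Y$, $z$ is a positive multiple of $jv$. Put $\omega=\langle\eta,jv\rangle v$ and $w=j\omega$. Then $\langle Az,w\rangle=0$, and $\eta-\omega=\mu Az$ for some $\mu$. Monotonicity of $J$ gives $0\le\langle\eta-\omega,u-w\rangle=\mu\langle Az,u\rangle$, so $\mu\ge0$. By Lemma 1(b),

$$S_\lambda\eta=\langle\eta,jv\rangle v.\tag{22}$$

This formula also holds for $\lambda=0$. Since $v$ depends continuously on $z$, and $\|S_\lambda\eta\|\le\|\eta\|$, the first assertions follow.

Now let $v$ be given, let $\eta=v-tv^\perp$, and normalize $u=j\eta/\|j\eta\|$. By Lemma 1(a), we can choose $\delta_0$ so that $\|u-jv\|\le1/8$. Set

$$\lambda=\frac{\langle Ajv,u\rangle}{\langle Ajv,J_2^{-1}Au\rangle}.$$

The numerator is nonnegative because $\langle\eta,u\rangle=\|\eta\|\ge1\ge\langle v,u\rangle$. It equals $\langle Au,u-jv\rangle$, so it is at most $\|Au\|/8$. By (21), the denominator is at least $\|Au\|^2-L\|Au\|/8\ge3L\|Au\|/8$. Thus $0\le\lambda\le1/(3L)$.

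The point $z=u-\lambda J_2^{-1}Au$ satisfies $\langle v^\perp,z\rangle=0$ and $\langle v,z\rangle=\langle\eta,z\rangle>0$. Hence $v$ maximizes $\langle\cdot,z\rangle$ on the unit circle of $Y$, and (22) gives $S_\lambda\eta=v$. □

**Theorem 3.** *Suppose that $E$ is not hyperbolic, $0<\theta<1$, and $\big(\frac{1-\theta}{1+\theta}\big)^2<\rho\le1$. There exist a skew linear operator $A$ of rank two, a finite set $\Sigma\subset(0,\frac1{2\|A\|}]$, a constant history, and $\alpha_*>0$ with the following property. For every sequence $\{\alpha_n\}\subset[0,\alpha_*]$, there are step sizes $\lambda_n\in\Sigma$ for which Algorithm 1, with rule (10), $F=A$, $C=E$, $T=I$ and $a=0$, has unbounded iterates.*

**Proof.** *Scalar overshoot.* Put $c_{-1}=c_0=1$ and $\tilde c_n=c_n+\theta(c_n-c_{n-1})$. While $\tilde c_n>0$, set $c_{n+1}=(1-\rho)\tilde c_n$. Then $c_{n+1}<\tilde c_n\le c_n\le1$.

This process stops. Otherwise, the ratios $r_n=c_n/c_{n-1}$ would remain in $(0,1]$ and satisfy $r_n-r_{n+1}=\pi(r_n)/r_n\ge\min\pi$. This is impossible, because the polynomial $\pi$ of Remark 3 is strictly positive if $\rho<1$, while for $\rho=1$ the process stops at $n=1$. At the first $n$ with $\tilde c_n\le0$, we have

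$$-\kappa:=c_n+\frac{\theta}{1-\theta}(c_n-c_{n-1})<\tilde c_n\le0.$$

The number $\kappa>0$ depends only on $\theta$ and $\rho$.

*Choice of the plane.* Take $(e,k)$ as in Section 3.2. Put $v=e+k$, $d=k-g(1)e$ and $t=1+\kappa/2$. Then $\langle d,jv\rangle=0$ and $\|v-d\|=1+g(1)$. By (17)–(19), for small $\varepsilon$,

$$\|v+\kappa d\|\ge s\big(P_t(v+\kappa d)\big)=1+\frac{\kappa\,(g(t)/2-g(1))}{1+tg(t)}>1+g(1).$$

Dividing by $\|v\|$, we obtain a tangent pair $(v_0,k_0)$ with

$$\|k_0\|\le\delta_0,\qquad \|v_0+\kappa k_0\|>\|v_0-k_0\|.\tag{23}$$

Define $A$ from this pair.

*Reachable states.* The state of (10) is $(\xi_{n-1},\xi_n)\in Y^2$. We identify $\xi\in Y$ with the rest state $(\xi,\xi)$. Write $X\rightsquigarrow X'$ if $X'$ is a limit of states reachable from $X$ in finitely many iterations with $\alpha_n=0$ and $\lambda_n\in[0,\frac1{2L}]$. By Lemma 5, this relation is transitive and invariant under positive scaling. Taking $\lambda_n=0$ throughout gives

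$$(\xi_{n-1},\xi_n)\rightsquigarrow\xi_n+\frac\theta{1-\theta}(\xi_n-\xi_{n-1}).\tag{24}$$

Let $v\in Y$ be a unit vector, $t\ge0$ and $\|tv^\perp\|\le\delta_0$. Start at rest at $v-tv^\perp$. While $\tilde c_n>0$, Lemma 5 lets us choose $\lambda_n$ with $\omega_n=v$, and then $\xi_n=v-c_ntv^\perp$. Afterwards, apply (24). This shows that

$$v-tv^\perp\rightsquigarrow v+\kappa tv^\perp.\tag{25}$$

For fixed small $t$, every nonzero vector of $Y$ is a positive multiple of some $v-tv^\perp$. Indeed, the induced map of the unit circle is homotopic to the identity, and so it is onto. The move (25) multiplies the norm by $1+o(t)$, uniformly in $v$. It advances the polar angle by an amount comparable to $t$, because $\det(v,v^\perp)=1$. Making $O(1/t)$ such moves and letting $t\to0$, we find that $\xi\rightsquigarrow\xi'$ whenever $\|\xi\|=\|\xi'\|$.

On the other hand, (23) and (25) give a move that multiplies the norm by a fixed factor greater than $1$. Hence every nonzero rest state leads to $cv_0$ for arbitrarily large $c$.

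*Finitely many step sizes.* Let $\mathcal B$ be a small closed ball about $(v_0,v_0)$ on which the right side of (24) does not vanish. For each $X\in\mathcal B$, some finite list of step sizes takes $X$ into the interior of $c\mathcal B$, for some $c\ge2$. By continuity, these step sizes can be taken positive. The same list then works on a neighbourhood of $X$, and for all sufficiently small $\alpha_n$.

A finite subcover of $\mathcal B$ provides $\Sigma$ and $\alpha_*$. By homogeneity, the lists can be concatenated indefinitely, starting from $(v_0,v_0)$. Thus $\{\xi_n\}$ is unbounded. Since $\xi_n$ is a convex combination of $\eta_n$ and $\xi_{n-1}$, the sequence $\{\eta_n\}$ is unbounded. Since $\sum|h_i|<\infty$, so is $\{x_n\}$. □

### 3.4. The Characterization

**Theorem 4.** *For a uniformly convex and uniformly smooth space $E$ and any $1<p<\infty$, the following statements are equivalent.*

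*(i) The open unit ball of $E$ is Gromov hyperbolic in its Hilbert metric.*

*(ii) Polyak's rule (2) is convergent in $E$ for every sufficiently small $\theta>0$.*

*(iii) Some rule with a negative weight is convergent in $E$.*

*(iv) For some $\theta\in(0,1)$, Algorithm 1 with rule (2) has bounded iterates whenever Assumption 1 holds with $C=E$, $T=I$ and $F$ linear and monotone.*

*If these statements fail, then a rule is convergent in $E$ if and only if it is averaging.*

**Proof.** Theorem 1(b) shows that (i) implies (ii). Statement (ii) implies both (iii) and (iv). If (i) fails, then Theorem 2 excludes (iii), and Theorem 3 with $\rho=1$ excludes (iv). The last assertion follows from Theorems 1(a) and 2. □

**Corollary 1.** *Let $p=2$, and consider the anchored inertial proximal point method*

$$Jx_n=\alpha_nJa+(1-\alpha_n)J(J+\lambda_nB)^{-1}\big(Jx_{n-1}+\theta(Jx_{n-1}-Jx_{n-2})\big).$$

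*If $E$ is hyperbolic, there is $\theta_0>0$ such that $x_n\to\Pi_{B^{-1}0}\,a$ whenever $0\le\theta\le\theta_0$, $B$ is maximal monotone with a zero, $\inf\lambda_n>0$, and (A4) holds. If $E$ is not hyperbolic, then for every $\theta\in(0,1)$ the iterates can be unbounded under the same conditions on $B$ and $\{\lambda_n\}$. This happens both under (A4) and with $\alpha_n\equiv0$.*

**Proof.** Put $w_n=(J+\lambda_nB)^{-1}Ju_n$ and $\Psi=B^{-1}0$. The inequality in Lemma 3(a) follows from monotonicity, and Lemma 3(b) follows from the weak–strong closedness of the graph of $B$. The proof of Theorem 1 uses nothing else about Step 2.

The proof of Theorem 3 uses Step 2 only through Lemma 5. For $B=A$, the point $\omega=S_\lambda\eta$ is the unique solution of $\omega+\lambda Aj\omega=\eta$. It lies in $Y$ and satisfies $\|\omega\|\le\|\eta\|$. Uniqueness and compactness give continuity, and $p=2$ gives homogeneity. Finally, $S_t(v-tv^\perp)=v$, and (21) shows that $t\le\frac1{2L}$ when $\|tv^\perp\|\le1/4$. Thus Lemma 5 holds for this step as well. □

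## 4. Examples

**Example 1 (spaces that admit constant inertia).** Let $1<r<\infty$. Hyperbolicity does not involve $p$, so we may test condition (ii) of Proposition 1 with $p=r$. The Bregman distance of $L^r(\mu;X)$ is then the integral of the Bregman distance of $X$. Hence $L^r(\mu;X)$ is hyperbolic whenever $X$ is. The real line satisfies condition (iii) trivially, so $L^r(\mu)$ is hyperbolic.

Condition (ii) passes to closed subspaces and duals, and therefore to quotients. This covers the Sobolev spaces $W^{m,r}$ with their usual norms. The condition also involves only two-dimensional subspaces. Heinävaara [20] proved that every two-dimensional real subspace of the Schatten class $S_r$ is isometric to a subspace of an $L^r$ space. Thus $S_r$ is hyperbolic too.

**Example 2 (a plane that admits none).** Let $E^*=\mathbb R^2$, with the $\ell_2$ norm on the first and third quadrants and the $\ell_4$ norm on the other two. This norm is strictly convex, and its gradient is Lipschitz on the unit circle. Hence $E$ is 2-uniformly convex and uniformly smooth, as required in [10].

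Take $e=(1,0)$ and $k=(0,1)$. Then $\psi(t)-1\sim t^2/2$ as $t\downarrow0$, and $\psi(t)-1\sim t^4/4$ as $t\uparrow0$. By (5),

$$\Delta^*(e_{-t},e_{t^2})\sim t^3,\qquad \Delta^*(e_{t^2},e_{-t})\sim\tfrac54t^4\qquad(t\downarrow0).$$

Thus $E$ is not hyperbolic. Rule (2) fails for every $\theta\in(0,1)$ in this plane, and in every uniformly convex and uniformly smooth space that contains it isometrically.

**Example 3 (exact parameter regions).** In any non-hyperbolic space, Theorem 4 reduces convergence to checking the signs of the weights. The table lists some familiar rules. In each row, the parameters are assumed to define a rule in the sense of Definition 2.

| Rule | Weights | Convergent exactly when |
|---|---|---|
| One-step inertia (2) | $(1+\theta,\,-\theta)$ | $-1<\theta\le0$ |
| Two-step inertia with parameters $\theta_1,\theta_2$ | $(1+\theta_1,\ \theta_2-\theta_1,\ -\theta_2)$ | $-1<\theta_1\le\theta_2\le0$ |
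| Relaxation without inertia | $h_i=\rho(1-\rho)^{i-1}$ | $0<\rho\le1$ |
| Relaxed inertia (10) | see Remark 3 | $\rho\le\big(\frac{1-\theta}{1+\theta}\big)^2$ |

The first row shows that, in these spaces, a constant one-step inertial term must have its sign reversed.

## 5. Conclusions

In a uniformly convex and uniformly smooth Banach space, Algorithm 1 admits a constant positive Polyak parameter exactly when the unit ball is Gromov hyperbolic in its Hilbert metric. The same is true of the anchored proximal point method with the normalized duality mapping. Read as a question about constant inertia, the question of [10] therefore has a positive answer in $L^r$, Sobolev and Schatten spaces for $1<r<\infty$. For these methods, it has a negative answer in the full class of $p$-uniformly convex and uniformly smooth spaces. In each non-hyperbolic space, the convergent rules are precisely the averaging ones.

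Two problems are not settled here. We have not determined the full set of convergent rules in a given hyperbolic space. Also, Theorem 3 uses varying step sizes, and it does not decide which spaces admit constant inertia for monotone operators when the step size is constant as well.
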